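# A Short Proof of the Oracle Separations between NISQ, NBQP and BQP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cotler, Gong and Kannan introduced the class NBQP, in which a quantum computer can correct its own errors but reaches its oracle through noisy qubits. Their main complexity result separates this class by oracles from NISQ below and from BQP above. We give a short, self-contained proof. The difficult half is the separation from NISQ, whose proof rested on a depth lower bound using nested hidden domains, a one-way-to-hiding lemma and presampling. We replace these by one hybrid argument and one union bound. Each value of a Simon function is hidden behind its own random password, and any NISQ algorithm running in time $T\le 2^{n/2}$ is then simulated with $10T$ classical queries. The matching NBQP algorithm needs no threshold theorem, and both oracles are classical.

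## 1 Introduction

A quantum computer that studies a physical system can protect its own memory, but it cannot expect the system to be encoded. Cotler, Gong and Kannan [CGK25] model this situation by the relativized class $\mathsf{NBQP}^O$. They show that noise at the oracle can destroy an exponential speedup. They also show that error correction still gives a superpolynomial advantage over the NISQ machines of [CCHL23]. This pair of separations is the result we reprove. The theorems of [CGK25] on particular learning and sensing tasks are independent of it and are not treated here.

The first separation is easy: one builds an oracle that noise makes useless. The second is harder. A NISQ machine runs many effectively shallow circuits and chooses each one after seeing the earlier outcomes. These outcomes can carry global information about a random oracle, so conditioning on them destroys the independence that a lower bound needs. The proof in [CGK25] handles this by importing the theorem of Chia, Chung and Lai [CCL23], who identify this conditioning as the hardest part of their analysis.

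We never condition on an outcome. We simulate each shallow circuit by classical queries, in a way that is accurate for *every* oracle. Randomness enters only in the cost of the simulation, and that cost has an exponential tail. A union bound therefore makes the simulation cheap for *all circuits at once*. After that, it does not matter how the machine chooses its circuits.

## 2 Main Results

Informally, NISQ is classical polynomial time with access to noisy unitary circuits that are measured at the end. NBQP consists of noisy circuits that may also reset qubits. In both models, every qubit is depolarized at a constant rate before every layer, including oracle layers. Appendix B gives the definitions.

**Theorem 1** ([CGK25, Theorem 2.2]). *For some classical oracle $O_1$, we have $\mathsf{NBQP}^{O_1}\subsetneq\mathsf{BQP}^{O_1}$.*

The oracle answers only when a long padding register is exactly zero, which almost never happens after a layer of noise. This is the mechanism of [CCHL23, CGK25]. We include a one-paragraph proof without learning trees.

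**Theorem 2** ([CGK25, Theorem 2.3]). *For some classical oracle $O_2$, we have*
$$\mathsf{NISQ}^{O_2}\subsetneq\mathsf{NBQP}^{O_2}=\mathsf{BQP}^{O_2}.$$
*The underlying oracle problem, of size parameter $n$, takes time $\Omega(2^{n/2})$ for NISQ algorithms at every constant noise rate.*

The equality with BQP and the classicality of $O_2$ go slightly beyond the original statement.

To prove Theorem 2, we give each input $x$ of a Simon function $f$ an independent password of $d=n^2$ letters. The oracle answers a correct prefix with the next letter, and answers the whole password with $f(x)$. At its $t$-th query, a circuit should know only $t-1$ letters of a typical password. Our simulator queries $f(x)$ only when the circuit nevertheless puts noticeable weight on the correct $t$-th letter for $x$. These lucky guesses are rare and, at each step, independent across $x$. This gives the exponential tail. Circuits deep enough to read a whole password output almost uniform bits, because they cannot remove entropy.

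For the upper bound, we let the oracle decode its own input and also report error patterns. An NBQP machine has these patterns written into freshly reset qubits and cancels them. A NISQ machine has the same oracle but no resets.

## 3 Outlook

The simulation uses nothing about Simon's problem, so passwords transfer other classical query lower bounds to NISQ in the same way. The proof also isolates qubit reset as the only extra resource needed for the separation. As in [CGK25], the oracle is tailored to a code. Finding a physically natural oracle with the same effect is a separate question.

# Appendices

**Roadmap.** Appendix A discusses earlier work, Appendix B fixes the models, and Appendix C lists standard tools. Appendix D proves the separations; its central step is Lemma 7. Appendix E proves the error-correction and entropy lemmas.

## A Related Work

**Lower bounds on quantum depth.** Hiding a Simon function behind a pointer chain is an idea of [CCL23], developed further in [AGS22, HL22]. Arora et al. [ACC+23] lift classical-query hardness to depth hardness for a class of random-oracle problems. Coudron and Menda [CM20] also argue by classical simulation, using an information-bottleneck argument specific to welded trees. Ambainis, Gilyén and Kokainis [AGK26] prove tight hybrid bounds for search and estimation by tracking measurement transcripts. Our contribution is a simulation whose tail bound makes any analysis of transcripts unnecessary.

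**Query weights.** The hybrid argument is due to Bennett et al. [BBBV97]. Simulating a quantum algorithm by querying its influential or heavily weighted inputs is an established idea; see [AA14, BDST26].

**Noisy oracles.** Entropy accumulation was proved in [ABIN96] and applied to NISQ in [CCHL23]. The robustified Simon oracle of [CCHL23] decodes its input, as ours does. By contrast, the encoded oracle of [CGK25] is a quantum oracle defined to act trivially off the code space. Our error correction is the usual one for CSS codes [CS96, Ste96], with the decoder moved into the oracle. Queries that are skipped at random were studied in [RS08, LMP24]. They are easier to handle here because we design the oracle.

## B Definitions

A *classical oracle* is a family of functions on bit strings, one for each input length. A member $g$ is applied through the gate $U_g|x,y\rangle=|x,y\oplus g(x)\rangle$. We will index members by fixed-length tuples of integers. Padding with ignored input bits places them at distinct input lengths, polynomial in the entries of the tuple.

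A *$\lambda$-noisy circuit* starts in $|0\cdots0\rangle$, applies a sequence of layers, and measures all qubits. A layer is either one oracle gate or a set of disjoint one- and two-qubit gates. Before each layer and before the measurement, every qubit undergoes
$$\mathcal D_\lambda(\rho)=(1-\lambda)\rho+\lambda I/2.$$
Equivalently, each qubit is independently *hit* with probability $\lambda$ by a uniformly random Pauli operator.

- A **NISQ** algorithm is a randomized polynomial-time classical algorithm. It may query the oracle classically, without noise, and may sample $\lambda$-noisy circuits. To sample a circuit it writes down a description $Q$, whose length $|Q|$ is at least the number of qubits.
- An **NBQP** algorithm is a $\lambda$-noisy circuit, generated from the input in polynomial time, whose gates may include resetting a qubit to $|0\rangle$. The answer is read from the measured string in classical polynomial time, without the oracle. For one-bit answers, our algorithms simply output one measured qubit.

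Each class contains the functions computed with probability at least $2/3$ for some constant $\lambda>0$. We take $\lambda$ rational and gate entries efficiently computable. There are then countably many algorithms, and both classes lie in $\mathsf{BQP}^O$, which can simulate the noise.

Resets and mid-circuit measurements are both permitted for NBQP in [CGK25, Appendix B]. Our upper bound uses only resets. Our NBQP lower bound permits arbitrary operations between queries.

## C Preliminaries

Besides textbook inequalities, we use three published facts.

**Simon's problem [Sim97].** A function $f:\{0,1\}^n\to\{0,1\}^n$ is promised to be either injective, or two-to-one with $f(x)=f(x\oplus s)$ for some $s\ne0$. A quantum algorithm decides which in polynomial time. Suppose the case is chosen by a fair coin and $f$ is uniform in that case. Then any classical algorithm with $K$ queries and unlimited computation succeeds with probability at most
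$$\tfrac12+K^2/2^n.\tag{1}$$
Indeed, the two cases look the same until two queries differ by $s$, which has probability at most $\binom K2/(2^n-1)$.

**Universality [Shi03, Aha03].** Hadamard, Toffoli and NOT gates, together with the oracle gates, suffice for $\mathsf{BQP}^O$ when $O$ is classical.

**Good codes [MST72].** For every large length divisible by 8, there is a self-dual binary linear code of relative distance at least $0.105$.

We also need two standard lemmas. The first is due to [ABIN96], and we prove it in Appendix E.2.

**Lemma 3 (entropy accumulation).** *The output of a $\lambda$-noisy circuit with $r$ qubits, $k$ layers and no resets is within total variation distance $\sqrt{r(1-\lambda)^k}$ of uniform.*

**Lemma 4 (diagonalization).** *Let an oracle be built from instances $I_1,I_2,\dots$, where $I_n$ includes a Simon instance $f_n$ and affects only members of input length at least $n$. Consider a countable family of polynomial-time algorithms. Suppose that for each algorithm and all large $n$, whatever the other instances are, some $I_n$ makes its probability of deciding $f_n$ on input $1^n$ less than $2/3$. Then for some choice of instances, no algorithm in the family decides*
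$$L=\{1^n: f_n\text{ is two-to-one}\}.$$

*Proof.* Start with arbitrary instances and treat the algorithms in turn. For the $j$-th, choose a large $n_j$ that exceeds all earlier $n_i$ and the running times of the earlier algorithms on their inputs $1^{n_i}$. Change $I_{n_j}$ to defeat this algorithm. Earlier failures are unaffected. ∎

## D Complexity-Theoretic Separations

### D.1 Separating NISQ and NBQP

#### D.1.1 Simon's problem with passwords

**Definition 5.** Let $d=n^2$ and $\Sigma=\{0,1\}^{4n}$. An instance consists of a Simon instance $f$ and a password $w_x=(w_{x,1},\dots,w_{x,d})\in\Sigma^d$ for each $x\in\{0,1\}^n$. Put $w_{x,d+1}=f(x)$, padded with zeros. For $0\le i\le d$ and $u\in\Sigma^d$, define
$$F_n(x,i,u)=\begin{cases}w_{x,i+1}&\text{if }u_j=w_{x,j}\text{ for all }j\le i,\\ 0&\text{otherwise.}\end{cases}$$
Malformed inputs are answered by 0.

With $d+1$ queries one computes $w_x$ and $f(x)$, and with $d$ more one erases $w_x$. Simon's algorithm therefore gives $L\in\mathsf{BQP}^F$ for $F=(F_n)_n$. The next lemma, proved in Appendix E.1, makes this algorithm tolerate noise.

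**Lemma 6.** *Every classical oracle $F$ can be transformed into a classical oracle $\widehat F$ with*
$$\mathsf{BQP}^F\subseteq\mathsf{NBQP}^{\widehat F}=\mathsf{BQP}^{\widehat F}.$$
*Each member of $\widehat F$ is computed by a fixed deterministic procedure, independent of $F$, that makes at most one query, to a fixed member of $F$ of no greater input length.*

We take $O_2=\widehat F$. By computing and uncomputing, each oracle gate of $O_2$ can be implemented with at most two queries to $F$.

#### D.1.2 Simulating shallow circuits with classical queries

**Lemma 7.** *Let $n\ge6$. Let $Q$ be a quantum algorithm that makes at most $d$ queries to $F_n$ and otherwise does not depend on $(f,w)$. There is a deterministic procedure that, given $w$, queries $f$ on a set $J=J(Q,f,w)$ and computes a probability distribution, such that:*

*(a) for all $f$ and $w$, this distribution is within total variation distance $2d\,2^{-n}$ of the output of $Q$;*

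*(b) for every $f$, and for uniformly random $w$, we have $\mathbb E_w\,2^{|J|}\le2$.*

*Proof.* Purify $Q$, so that it alternates fixed unitaries with queries and ends with a measurement. The procedure starts with $J=\varnothing$ and evolves a state vector, applying the fixed unitaries exactly.

Let $\phi_t$ be its vector just before query $t$. Let $p_t(x,\sigma)$ be the probability that measuring the query register of $\phi_t$ gives a triple $(x,i,u)$ with this $x$ and with $u_t=\sigma$. The procedure handles query $t$ in two steps.

1. Add to $J$ every $x$ with $p_t(x,w_{x,t})\ge2^{-3n}$, and query $f$ at the new points.
2. Apply the oracle gate of
$$F^{(t)}(x,i,u)=\begin{cases}0&\text{if }x\notin J\text{ and }i\ge t,\\ F_n(x,i,u)&\text{otherwise.}\end{cases}$$

Since $t\le d$, we have the following property:
$$\text{for }x\notin J,\quad F^{(t)}(x,\cdot,\cdot)\text{ depends only on }w_{x,1},\dots,w_{x,t}.\tag{2}$$
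In particular, the procedure needs no other values of $f$. At the end it returns the measurement distribution of its final vector.

(a) The functions $F^{(t)}$ and $F_n$ can differ only where $x\notin J$ and $u_t=w_{x,t}$. By step 1, these inputs have total weight at most $2^n\cdot2^{-3n}$ in $\phi_t$. Hence
$$\|(U_{F_n}-U_{F^{(t)}})\phi_t\|\le2\cdot2^{-n}.$$
By unitarity and the triangle inequality, each query increases the distance between the true and simulated vectors by at most this amount. The final distance is at most $2d\,2^{-n}$, and it bounds the total variation distance.

(b) Fix $f$ and expose $w$ gradually. At query $t$, first expose $w_{x,t}$ for every $x\notin J$. Then expose the remaining letters of the passwords of the points that have just joined $J$.

By (2) and induction, the letters exposed before query $t$ determine $\phi_t$ and the current $J$. The choice of which letters to expose depends only on letters already exposed. So, conditionally on the past, $p_t$ is fixed and the letters $w_{x,t}$ with $x\notin J$ are independent and uniform.

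The points $x\notin J$ therefore join $J$ independently, with some probabilities $\pi_x$. At most $2^{3n}$ pairs $(x,\sigma)$ satisfy $p_t(x,\sigma)\ge2^{-3n}$, so
$$\sum_x\pi_x\le 2^{3n}/|\Sigma|=2^{-n}.$$
Thus query $t$ multiplies $2^{|J|}$ by a factor whose conditional expectation is $\prod_x(1+\pi_x)\le\exp(2^{-n})$. Over at most $d$ queries this gives $\mathbb E\,2^{|J|}\le\exp(d\,2^{-n})\le2$. ∎

#### D.1.3 From shallow circuits to NISQ

**Lemma 8.** *Fix $\lambda>0$, let $n$ be large in terms of $\lambda$, and fix all instances except the $n$-th. Draw $f$ as in (1) and $w$ uniformly. Any NISQ algorithm with noise rate $\lambda$, oracle $O_2$ and running time $T\le2^{n/2}/100$ decides $f$ with probability less than $0.6$.*

*Proof.* We construct a classical algorithm that queries $f$. It draws $w$ itself and runs the classical part of the NISQ algorithm, serving its requests as follows.

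- A classical oracle query is answered exactly, with at most one query to $f$.
- A circuit with more than $d/2$ layers is answered with uniform bits.
- A circuit $Q$ with at most $d/2$ layers makes at most $d$ queries to $F_n$. It is answered with a sample from Lemma 7, started afresh with $J=\varnothing$.

*Accuracy.* Fix any $f$ and $w$. Lemmas 3 and 7(a) bound the error of each answer, whichever circuit is requested. Coupling the two executions one request at a time, we find that their outputs differ in total variation distance by at most
$$T\Big(2d\,2^{-n}+\sqrt{T(1-\lambda)^{d/2}}\Big)=o(1).$$

*Cost.* Fix $f$. Lemma 7(b) and Markov's inequality give $\Pr_w[|J|\ge k]\le2^{1-k}$ for each circuit. There are at most $2^\ell$ descriptions of length $\ell$. Taking a union bound over all circuits with at most $d/2$ layers,
$$\Pr_w\big[\exists Q:\ |J(Q,f,w)|\ge10|Q|\big]\le\sum_{\ell\ge1}2^\ell\,2^{1-10\ell}<0.01.$$
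Outside this event, every possible execution makes at most $10T$ queries to $f$. This is because the number of classical queries plus the total length of the descriptions is at most $T$.

Stop the classical algorithm if it tries to exceed $10T$ queries. By (1), the NISQ algorithm succeeds with probability at most
$$\tfrac12+\frac{(10T)^2}{2^n}+0.01+o(1)\le0.52+o(1).\qquad∎$$

*Proof of Theorem 2.* For every choice of instances, Lemma 6 gives
$$\mathsf{NISQ}^{O_2}\subseteq\mathsf{BQP}^{O_2}=\mathsf{NBQP}^{O_2}\quad\text{and}\quad L\in\mathsf{NBQP}^{O_2}.$$
Lemma 8 gives the time bound and, by averaging, the hypothesis of Lemma 4. So the instances can be chosen with $L\notin\mathsf{NISQ}^{O_2}$. ∎

### D.2 Separating NBQP and BQP

*Proof of Theorem 1.* Let the $n$-th member of $O_1$ map $(x,y)\in\{0,1\}^n\times\{0,1\}^{n^2}$ to $f_n(x)$ if $y=0$, and to 0 otherwise. Simon's algorithm gives $L\in\mathsf{BQP}^{O_1}$.

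The channel $\mathcal D_\lambda$ is self-adjoint, and $\|\mathcal D_\lambda(|0\rangle\langle0|)\|=1-\lambda/2$. So after a noise layer, any state has weight at most $(1-\lambda/2)^{n^2}$ on $y=0$. Deleting the query that follows changes a purification of the state by at most $2(1-\lambda/2)^{n^2/2}$ in norm. Deleting all of the polynomially many queries to this member therefore changes the output distribution by $o(1)$. What remains is independent of $f_n$, so the success probability on a random instance is at most $\frac12+o(1)$. Lemma 4 completes the proof. ∎

The conclusion also holds if NBQP is given noiseless classical queries, since what remains is then bounded by (1). In particular, it holds if the first layer is noiseless.

## E Deferred Proofs

### E.1 Proof of Lemma 6

**The code.** For each large $m\equiv7\pmod 8$, delete one coordinate from a good self-dual code of length $m+1$. The resulting code $C\subset\mathbb F_2^m$ has distance at least $m/10$. Its dual $C^\perp$ is its even-weight subcode, and $C=C^\perp\cup(C^\perp+\mathbf 1)$. Encode a bit $\beta$ as the uniform superposition $|\bar\beta\rangle$ over $C^\perp+\beta\mathbf 1$. Then $H^{\otimes m}$ acts as the logical Hadamard gate.

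Choose a minimum-weight *leader* in each coset of $C$. Every word of weight less than $m/20$ is a leader. Let $e_m(z)$ be the leader of $z+C$, and let $\operatorname{dec}(z)$ be the parity of $z+e_m(z)$. If $a$ is a leader, then
$$e_m(z)=a\quad\text{and}\quad\operatorname{dec}(z)=\beta\qquad\text{for all $z$ in the support of }X^aZ^b|\bar\beta\rangle.\tag{3}$$

**Logical circuits that tolerate skipped gates.** Let $G$ consist of the members of $F$, the maps $e_m$, the two-bit AND and the constant 1. By universality, circuits of gates $H$ and $U_g$ with $g\in G$ compute all of $\mathsf{BQP}^G$. Up to Hadamard gates on $y$, the gate $U_g$ is the sign gate $(-1)^{y\cdot g(x)}$.

Replace each sign gate by $m$ attempts, using new flag qubits $c_1,\dots,c_m$ in state $|0\rangle$. Attempt $i$ applies $H$ to $c_i$, then the sign gate $(-1)^{h_{g,i}}$, then $H$ to $c_i$ again. Here
$$h_{g,i}(x,y,c_1,\dots,c_i)=\big(y\cdot g(x)+c_i\big)\prod_{j<i}(1+c_j)\pmod 2.$$
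Suppose some of these new sign gates are skipped. A skipped attempt does nothing. The first attempt that is not skipped applies $(-1)^{y\cdot g(x)}$ and sets its flag to 1, which disables all later attempts. So the computation is correct unless all $m$ attempts are skipped.

**The oracle.** For all admissible $m$, all $B,i\ge1$ and all $g\in G$, the oracle $\widehat F$ contains three maps on tuples of $m$-bit blocks:

- *correction:* $(z_1,\dots,z_B)\mapsto(e_m(z_1),\dots,e_m(z_B))$;
- *readout:* $(z_1,\dots,z_B)\mapsto(\operatorname{dec}(z_1)\mathbf 1,\dots,\operatorname{dec}(z_B)\mathbf 1)$;
- *sign:* $(z_1,z_2,\dots)\mapsto h_{g,i}(\operatorname{dec}z_1,\operatorname{dec}z_2,\dots)$.

Each is computable in polynomial time from $G$, with at most one query to $F$. This proves the last sentence of the lemma and gives
$$\mathsf{NBQP}^{\widehat F}\subseteq\mathsf{BQP}^{\widehat F}\subseteq\mathsf{BQP}^G.$$
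Since $G$ contains $F$, it remains to prove $\mathsf{BQP}^G\subseteq\mathsf{NBQP}^{\widehat F}$.

**The noisy circuit.** Take a $\mathsf{BQP}^G$ circuit with error at most $0.1$ and at most $s$ gates and qubits. Choose the least admissible $m\ge\max(s,m_0)$, where $m_0$ is a large constant, and rewrite the circuit with attempts as above. Give each logical qubit a data block and a helper block, each of $m$ qubits. A *refresh* consists of four layers:

1. Reset all helper qubits.
2. Query the correction map from the data blocks into the helper blocks.
3. Apply a CNOT from each helper qubit to the matching data qubit.
4. Apply $H$ to every data qubit.

To initialize, apply $H$ to every data qubit and refresh once. Then perform one *step* for each logical gate: apply the gate and refresh twice. A logical Hadamard is $H^{\otimes m}$. For a logical sign gate, reset a spare qubit, apply $X$ and then $H$ to it, and use it as the target of the sign map. A step has at most 12 layers. At the end, reset the helpers, query the readout map into them, and measure.

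**Correctness.** Set $\lambda=10^{-4}$. By the Chernoff bound, a given noise layer hits more than $m/1000$ qubits of a given block with probability at most $(e/10)^{m/1000}$. The probability that the spare qubit is hit between its reset and its query in all $m$ attempts of a given gate is at most $(3\lambda)^m$. There are $\mathrm{poly}(m)$ such events, so with probability at least $0.99$ none occurs. Fix Pauli faults for which none occurs.

*Refresh.* Suppose the data enter layer 2 in the state $X^aZ^b|\bar\psi\rangle$, where $|\bar\psi\rangle$ is an encoded state and $a$ is a leader in each block. By (3), the query adds $a$ to the helpers, which remain in a basis state. Layer 3 then cancels $X^a$. Layer 4 exchanges $X$ and $Z$ errors and applies a logical Hadamard to every block. Any new error lies at a position where the data block or its helper was hit during this refresh.

Two refreshes therefore remove both parts of the old error and restore the logical state, provided the $X$ error is a leader at both queries.

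*Initialization.* At the first query, a data block is in the state
$$Z^b|+\rangle^{\otimes m}\ \propto\ Z^b\sum_{a\text{ leader}}X^a|\bar+\rangle,$$
with $b$ supported on hit positions. Apply the preceding calculation to each term. Up to sign, the resulting data state does not depend on $a$. So the block ends in $|\bar0\rangle$, unentangled with its helper, up to a Pauli error on hit positions.

*Gates.* A logical Hadamard preserves the support of the error. At a sign query, the spare qubit is in the state $|-\rangle$, or possibly $|+\rangle$ if it was hit. In the first case, if the $X$ errors are leaders, (3) shows that the query applies the logical sign gate and leaves the error unchanged. In the second case the gate is skipped.

*Induction.* Count initialization and readout as steps. By induction on time, the error in each data block lies on positions where that block or its helper was hit in the current or previous step. There are at most
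$$2\cdot24\cdot\frac m{1000}<\frac m{20}$$
such positions. Hence every $X$ error after initialization is a leader, as the calculations above require.

Every original sign gate has an attempt that is not skipped, so the logical computation is exact. By (3), each measured helper block consists of $m$ copies of its logical outcome, with at most $2m/1000$ flipped. Majority votes give the answer with probability at least $0.89$. For a one-bit answer, a single helper qubit suffices, at an additional error of at most $2\lambda$. ∎

### E.2 Proof of Lemma 3

Let $S$ denote von Neumann entropy in bits, with subsystem entropies evaluated in an $r$-qubit state $\rho$. A noise layer keeps a random set $A$ of qubits, each with probability $1-\lambda$, and replaces the others by maximally mixed qubits. The chain rule and strong subadditivity give
$$S(A)\ge\sum_{i\in A}S(i\mid1,\dots,i-1),$$
so $\mathbb E\,S(A)\ge(1-\lambda)S(\rho)$. By concavity,
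$$S(\mathcal D_\lambda^{\otimes r}\rho)\ge\mathbb E\big[S(A)+r-|A|\big]\ge(1-\lambda)S(\rho)+\lambda r.$$
Thus each noise layer multiplies $r-S$ by at most $1-\lambda$. Unitaries, including oracle gates, preserve it. After $k$ layers, $r-S\le r(1-\lambda)^k$. This quantity is the relative entropy to the maximally mixed state, so Pinsker's inequality gives the claim. ∎
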